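# PeelBant: Optimal Byzantine Robustness via Loss Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Byzantine-robust training usually require honest gradients to be close to the true gradient. We show that for convex objectives it is enough that the *loss values* be close. Suppose each local loss differs from the objective $f$ by at most $\delta_1+\delta_2(f-f^*)$. In every round an omniscient adversary picks $B$ Byzantine workers anew, leaving $G\ge1$ honest ones. If $\delta_2$ is below a constant multiple of $G/B$, our deterministic methods reach error $\mathcal O(\frac BG\delta_1+\varepsilon)$. The number of rounds is polynomial in $1/\varepsilon$ and independent of the dimension. Smoothness is not required. With an honest majority the server needs no trusted data. Otherwise it evaluates a black-box trial function that obeys the same inequality. The error floor and the threshold on $\delta_2$ are optimal up to constants in the settings of our upper bounds: among all protocols for an honest majority, and among polynomial-query protocols for a Byzantine majority. These results concern query complexity; the server's own computation is not polynomial.

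## 1 Introduction

Distributed and federated training depends on machines that the server does not control, and one Byzantine worker can ruin gradient averaging (Blanchard et al. 2017). Two obstacles shape the defenses. Differences between honest workers give attackers room to hide. When attackers form a majority, the server also needs trusted information of its own.

Molodtsov et al. (2025) address both obstacles with a *trial function* $\hat f$ stored on the server. Their methods, `Bant` and `AutoBant`, judge updates by the trial loss, and the Byzantine set may change in every round. Their analysis, however, requires the gradients of $\hat f$ and of the local losses to be close to $\nabla f$. Under that requirement, gradient descent on $\hat f$ alone attains the same error floor.

This leaves open the question behind the approach: is a rough ability to *evaluate* models enough to *train* one with untrusted help? We answer it for convex losses and any number of attackers.

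**Setup.** Let $\mathcal X\subset\mathbb R^d$ be a compact convex set of diameter at most $D$. We consider

$$f^*=f(x^*)=\min_{x\in\mathcal X}\Big[f(x)=\frac1n\sum_{i=1}^n f_i(x)\Big].\tag{1}$$

In a round, the server broadcasts one point $x\in\mathcal X$. An honest worker returns $f_i(x)$ and a subgradient $g_i\in\partial f_i(x)$. At most $B$ workers are Byzantine in each round, where $1\le B<n$ is known. We write $G=n-B$, $k=n/G$ and $\rho=B/n$. A *query* is a round or an evaluation of $\hat f$.

## 2 Related work

**Gradient similarity.** The usual condition bounds the average of $\|\nabla f_i-\nabla f\|^2$ by $\zeta^2+\beta^2\|\nabla f\|^2$. For smooth losses and an honest majority, optimal error floors are known (Karimireddy, He, and Jaggi 2022; Allouah et al. 2023; Shi et al. 2025). No method tolerates a Byzantine fraction above $1/(2+\beta^2)$ on this class (Allouah et al. 2023). The parameter $\beta^2$ *can grow with the condition number*, and the same dependence limits recent accelerated methods (Gaucher, Dieuleveut, and Hendrikx 2026). Liu, Gupta, and Vaidya (2021) study a different condition, on the minimizers of subsets of workers.

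**Trusted data.** `Zeno` (Xie, Koyejo, and Gupta 2019), `FLTrust` (Cao et al. 2021), `Bant` and `Grad-BANT` (Shestakov, Aletov, and Beznosikov 2026) use server data against a Byzantine majority. Their guarantees rest on *smoothness and the accuracy of trial gradients*. Semi-verified estimation (Charikar, Steinhardt, and Valiant 2017; Liu et al. 2023) needs fewer trusted samples, but *keeps them secret from the attacker*.

**Changing identities.** Dorfman, Yehya, and Levy (2024) handle a Byzantine minority that switches in *a limited number of rounds*. Following Molodtsov et al., we allow a switch in every round.

**Inexact values.** A server cannot simply minimize an inexact black box. For 1-Lipschitz convex functions on the unit ball, polynomially many evaluations reach accuracy $\varepsilon$ only if their error is $\widetilde{\mathcal O}(\max\{\varepsilon^2/\sqrt d,\varepsilon/d\})$ (Risteski and Li 2016; see also Singer and Vondrák 2015). The tolerable error therefore *vanishes with the dimension*.

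### Contributions

- **Loss similarity suffices.** We reach error $\mathcal O(\frac BG\delta_1+\varepsilon)$ for every $B<n$, provided $\delta_2\le G/(CB)$ for an absolute constant $C$. The floor and the threshold involve no dimension, Lipschitz constant or condition number. If $\delta_1=0$, there is no floor.
- **A new use of the trial function.** We use it to confirm that the loss *increases* where a worker predicts. This produces progress without identifying an honest worker or estimating a gradient.
- **Lower bounds.** The ratio $B/G$ is the right one on both sides of $n/2$. For a Byzantine majority, it is the price of changing identities under a polynomial query budget.
- **Extensions.** We cover partial participation, inexact gradients and weakly convex losses.

## 3 Methodology

**Assumption 3.1.** The objective and the local losses are convex, and their subgradients on $\mathcal X$ have norm at most $M$.

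The server replaces any longer vector by zero. We call a function $h$ *similar to* $f$ if

$$|h(x)-f(x)|\le\delta_1+\delta_2\,(f(x)-f^*)\qquad\text{for all }x\in\mathcal X.\tag{2}$$

**Assumption 3.2.** The local losses are:

(a) **fixed** if (1) holds and every $f_i$ is similar to $f$;

(b) **varying** if, in each round, each honest worker answers according to some loss similar to $f$. This loss may depend on the whole history and on the query.

Case (a) is contained in case (b).

**Assumption 3.3.** The server can evaluate a function $\hat f$ similar to $f$. It need not be convex or continuous.

**Assumption 3.4.** The adversary knows all losses, the trial function and the protocol. It chooses the Byzantine set after seeing each query.

Up to additive constants, the uniform bound $\|\nabla f_i-\nabla f\|\le\zeta$ gives (2) with $\delta_1=\zeta D$. The converse fails badly. For Lipschitz losses of bounded linear predictors, empirical values converge uniformly at a dimension-free rate (Bartlett and Mendelson 2002). Gradients of nonsmooth losses need not do so (Foster, Sekhari, and Sridharan 2018).

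The difference is already visible for quadratics. For $0<\delta_2<1$, let

$$f_\pm(x)=\tfrac12(x_1^2+\kappa x_2^2)\pm\delta_2\sqrt\kappa\,x_1x_2,\qquad f=\tfrac12(f_++f_-).$$

On a ball around the origin, both functions satisfy (2) with $\delta_1=0$, for every $\kappa$. At the point $(1,0)$ their gradients are $(1,\pm\delta_2\sqrt\kappa)$. Hence $\beta^2\ge\delta_2^2\kappa$, and guarantees based on gradient similarity become void as $\kappa$ grows.

Now take $\hat f=f_+$ and $\kappa\ge\delta_2^{-2}$. Let the honest workers hold $f_-$, and let the others send zero. Every nonzero step along the negative of a message increases $\hat f$. A rule that accepts only such steps as decrease the trial loss never leaves $(1,0)$.

## 4 Algorithms and Convergence Analysis

### 4.1 First method: `PeelBant`

A worker's past says nothing about its present honesty, so we attach trust scores to *models*. The server keeps a finite multiset $P\subset\mathcal X$ with positive weights $w$. For nonempty $S\subseteq P$, let $w(S)$ be its total weight and $x_S$ its weighted mean.

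A subroutine, called a *sieve*, finds a set $Z$ holding at least a fraction $p(v)$ of the weight. It also returns messages such that each model in $Z$ is improved by at least one of them. Since the server does not know which one, it tries them all.

Algorithm 1 also maintains a lower bound $\theta$ on $f^*$ and a scale $v$. Splitting into weighted copies comes from online learning (Littlestone and Warmuth 1994; Auer and Long 1999). The update of $\theta$ follows level methods (Lemaréchal, Nemirovskii, and Nesterov 1995). The sieves are the new part. Put $\Lambda_v=4MD/v$ and $\Lambda=4MD/\varepsilon$.

> **Algorithm 1: Outer scheme**
>
> **Input:** $x^0\in\mathcal X$, accuracy $\varepsilon\in(0,MD]$, a sieve with yield $p(v)$.
>
> Set $v=MD$, $\hat x=x^0$, $\theta=\hat f(x^0)-2v$. While $v\ge\varepsilon$, run the following phase.
>
> 1. Set $P=\{x^0\}$ with weight 1, $\gamma=v/(8M^2)$ and $T=\lceil9\Lambda_v^2\ln(2n)/p(v)\rceil$.
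> 2. Repeat $T$ times:
>    - If $\hat f(x_P)<\theta+v$, set $\hat x=x_P$ and go to step 4.
>    - Obtain $(Z,g_1,\dots,g_n)$ from the sieve.
>    - Replace each $u\in Z$ by the $n$ points $\Pi_{\mathcal X}(u-\gamma g_i)$, each of weight $w(u)/(2n)$.
> 3. Set $\theta\leftarrow\theta+v/16$.
> 4. Set $v\leftarrow31v/32$.
>
> **Output:** $\hat x$.

Write $F(S)=\hat f(x_S)-\theta$ and $V=F(S)$. A message $g_i$ at $x_S$ defines the affine function $V+\langle g_i,u-x_S\rangle$, whose mean over $S$ is $V$. Say that worker $i$ *rejects* the models at which this function exceeds $V/4$.

If every worker rejects almost all of $S$, then most models are rejected by an honest worker, whoever that is. If some worker spares a noticeable part, it is predicting a noticeably higher loss at the mean of the rest. One evaluation of $\hat f$ tests this prediction. A failed prediction exposes the worker. A confirmed one lets the server peel off the spared part and move uphill. The loss is bounded, so peeling ends while $S$ is still heavy.

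> **Algorithm 2: Sieve of `PeelBant`**, with yield $p(v)=\frac12\Lambda_v^{-2}$
>
> 1. Set $S=P$.
> 2. Set $V=F(S)$. Broadcast $x_S$ and receive $g_1,\dots,g_n$.
> 3. Set $S_i=\{u\in S:\langle g_i,u-x_S\rangle>-3V/4\}$, $q_i=w(S_i)/w(S)$ and $I=\{i:q_i>1-\frac1{2k}\}$.
> 4. If some $i\notin I$ has $F(S_i)\ge V/\sqrt{q_i}$, set $S=S_i$ and go to step 2.
> 5. Return $g_1,\dots,g_n$ and $Z=\{u\in S:|\{i\in I:u\notin S_i\}|<G\}$.

**Theorem 4.1.** *Let Assumptions 3.1, 3.2(b), 3.3 and 3.4 hold with $\delta_2\le\frac1{80k}$, and let $\varepsilon\ge80k\delta_1$. Then `PeelBant` outputs $\hat x$ with $f(\hat x)-f^*\le3\varepsilon$. It uses*

$$Q=\mathcal O\big(k\ln(2n)\,\Lambda^4\ln\Lambda\big)$$

*rounds and $\mathcal O(nQ)$ evaluations of $\hat f$.*

One honest worker per round is thus enough. For bounded $k$, the trial function only has to be accurate to a fixed fraction of the target error, in every dimension. The proof is in Appendix C.

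### 4.2 A smaller floor for few Byzantines: `ClipBant`

With an honest majority, the median of the reported losses can serve as $\hat f$. Theorem 4.1 then gives a floor of order $\delta_1$, which does not vanish as $\rho\to0$. To do better, the deviations of honest workers must be allowed to cancel. We therefore replace the vote by a clipped average, and peel only when clipping removes too much.

In `ClipBant`, the value $\hat f(x)$ is the trimmed mean (Yin et al. 2018) of the losses reported in one round at $x$. The $B$ largest and $B$ smallest reports are dropped. Values are stored, so each point has a single trial value. Let $a=2+\log_{10}(1+\delta_2)$, and let $\mathbb E_S$ denote the weighted average over $S$.

> **Algorithm 3: Sieve of `ClipBant`**, with yield $p(v)=\frac\rho2\Lambda_v^{-a}$
>
> 1. Set $S=P$.
> 2. Set $V=F(S)$ and $H=V/(8\rho)$. Broadcast $x_S$, receive $g_1,\dots,g_n$, and put $z_i(u)=\langle g_i,u-x_S\rangle$.
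> 3. Set $S_i=\{u\in S:z_i(u)>H\}$, $q_i=w(S_i)/w(S)$ and $I=\{i:\mathbb E_S[z_i-H]_+\le V/8\}$.
> 4. If some $i\notin I$ has $F(S_i)\ge V\max\{10,\,q_i^{-1/a}\}$, set $S=S_i$ and go to step 2.
> 5. Put $\phi(u)=\frac1n\sum_{i\in I}\min\{z_i(u),H\}$. Return $g_1,\dots,g_n$ and $Z=\{u\in S:\phi(u)>-V/4\}$.

**Theorem 4.2.** *Let Assumptions 3.1, 3.2(a) and 3.4 hold with $\rho\le\frac1{200}$ and $\delta_2\le\frac1{200\rho}$, and let $\varepsilon\ge200\rho\delta_1$. Then `ClipBant` outputs $\hat x$ with $f(\hat x)-f^*\le3\varepsilon$. It uses*

$$Q=\mathcal O\big(\rho^{-1}\ln(2n)\,\Lambda^{4+\log_{10}(1+\delta_2)}\ln\Lambda\big)$$

*rounds of subgradients and $\mathcal O(nQ)$ rounds of loss values.*

Together, the two methods give our main result.

**Corollary 4.3.** *There is an absolute constant $C$ with the following property. Let Assumptions 3.1, 3.2(a) and 3.4 hold, and also Assumption 3.3 if $2B\ge n$. Suppose that*

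$$\delta_2\le\frac1C\cdot\frac GB,\qquad\varepsilon\ge C\,\frac BG\,\delta_1 .$$

*Then a deterministic protocol finds $\hat x$ with $f(\hat x)-f^*\le3\varepsilon$ using $\mathcal O\big(n^2\ln(2n)\,\Lambda^{4+\log_{10}(1+\delta_2)}\ln\Lambda\big)$ queries.*

The proofs are in Appendix D.

### 4.3 Lower bounds

For an honest majority, we adapt the two-instance argument of Karimireddy, He, and Jaggi (2022) and Allouah et al. (2023).

**Theorem 4.4.** *Let $2B\le n$. Under Assumptions 3.1, 3.2(a), 3.3 and 3.4, every randomized protocol, with any number of queries, has:*

*(a) expected error at least $\frac BG\delta_1$ on some instance with $\delta_2=0$;*

*(b) expected error at least $f(x^0)-f^*>0$ on some instance with $\delta_1=0$ and $\delta_2=G/B$.*

For a Byzantine majority such an argument cannot produce the factor $k$. If $\delta_2\le1/2$, exhaustive search over $\hat f$ attains error $\mathcal O(\delta_1+\varepsilon)$. With *fixed* identities, so does training one model per worker and choosing the best by $\hat f$. The next theorem shows that changing identities make this accuracy expensive.

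**Theorem 4.5.** *Let $\delta\in(0,1]$. In each case below, provided $b\ge1$, there is a distribution over instances that satisfy Assumptions 3.1–3.4 both for $(\delta_1,\delta_2)=(\delta,0)$ and for $(\delta_1,\delta_2)=(0,\delta)$. On this distribution, a randomized protocol with $Q$ queries attains error below $1/2$ with probability at most $(Q+1)\pi$.*

*(a) Fixed, identical losses: $b=\lfloor k\delta/5\rfloor$, $\ \pi=2^{-b}$, $\ d\le k$, $\ MD=\sqrt{2b}$.*

*(b) Varying losses, for any integer $K\ge2$: $b=\lfloor k\delta/3\rfloor$, $\ \pi=(2/(\delta K))^b$, $\ d=bK$, $\ MD=b\sqrt{2K}$.*

Say that a protocol has *degree* $r\in\mathbb N$ if it uses $\mathcal O((ndMD/\varepsilon)^r)$ queries for target error $\varepsilon$.

**Corollary 4.6.** *Let $2B\ge n$, in the setting of Theorem 4.1. If $\delta_2=0$, no protocol of degree $r$ guarantees expected error below $k\delta_1/(24r)$. If $\delta_1=0$ and $\delta_2=12r/k$, no such protocol reaches every target error.*

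Here $B/G\le k\le2B/G$, so both conditions of Theorem 4.1 are tight up to constants. By Theorem 4.5(a), they are tight up to a factor $\mathcal O(\log n)$ even for fixed, identical losses. The proofs are in Appendix E.

## 5 Extensions

### 5.1 Partial participation and inexact gradients

Missing messages can be replaced by zeros. Theorem 4.1 therefore holds with $n$ equal to the largest number of participants in a round, and $G$ equal to the smallest number of honest participants.

Suppose an honest message at $x$ differs from a subgradient by a vector $\xi$ with $\|\xi\|\le\sigma$, as happens with a large mini-batch. It is then an exact subgradient of $f_i+\langle\xi,\cdot-x\rangle$. Theorem 4.1 applies with $\delta_1+\sigma D$ and $M+\sigma$ in place of $\delta_1$ and $M$.

### 5.2 Weakly convex losses

Replace convexity by the condition that each $f_i+\frac L2\|\cdot\|^2$ is convex. This includes all $L$-smooth losses. As in Davis and Drusvyatskiy (2019), we measure stationarity through $\tilde f(x)=\min_{y\in\mathcal X}\{f(y)+L\|y-x\|^2\}$.

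**Corollary 5.1.** *Let $\delta_2=0$, and keep the other conditions of Corollary 4.3. Then $J$ runs of its protocol produce points $x^0,\dots,x^J$ with*

$$\frac1J\sum_{j=0}^{J-1}\|\nabla\tilde f(x^j)\|^2\le\frac{8L(f(x^0)-f^*)}J+24L\varepsilon .$$

### 5.3 Computation on the server

The population in Algorithm 1 may become exponentially large in a power of $\Lambda$. For $\delta_2=0$ and bounded $k$, the work can be made quasi-polynomial at the cost of more queries.

**Proposition 5.2.** *Under Assumptions 3.1, 3.2(b), 3.3 and 3.4 with $\delta_2=0$, error $6k\delta_1+2\varepsilon$ is attainable with $(n\Lambda)^{\mathcal O(k\ln\Lambda)}$ queries, projections and vector operations.*

We do not know whether the optimal floor can be reached in polynomial time. We have not optimized the constants or the exponent of $\Lambda$, and we report no experiments.

# Appendix

## A Notation

We write $[t]_+=\max\{t,0\}$, and $\Pi_{\mathcal X}$ for the Euclidean projection. The set of honest workers in the round under discussion is $\mathcal G$, so $|\mathcal G|\ge G$. Every affine function $\ell$ satisfies $\mathbb E_S\,\ell=\ell(x_S)$. A *move* is an update $S=S_i$ in step 4 of a sieve.

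## B General Lemmas

We first reduce convergence to two properties of the sieve. A call of the sieve is *admissible* if

$$\theta\le f^*,\qquad\varepsilon\le v\le F(P),\qquad\hat f-\theta\le4MD\ \text{ at every evaluated point}.$$

**Lemma B.1.** *Suppose that at every evaluated point*

$$|\hat f(x)-f(x)|\le\tfrac1{40}\big(\varepsilon+f(x)-f^*\big).\tag{3}$$

*Suppose also that every admissible call satisfies:*

*(S1) $w(Z)\ge p(v)\,w(P)$;*

*(S2) if $f^*\le\theta+v/16$, then $\max_i\langle g_i,u-x^*\rangle\ge v/8$ for all $u\in Z$.*

*Then all calls in Algorithm 1 are admissible, and $f(\hat x)-f^*\le3\varepsilon$.*

*Proof.* We show that between phases

$$\theta\le f^*\qquad\text{and}\qquad\hat f(\hat x)\le\theta+2v.\tag{4}$$

By (3), $|\hat f-f|\le MD/20$. Thus $\hat f(x^0)\le f^*+2MD$, and (4) holds initially. The level $\theta$ never decreases, so

$$\hat f(x)-\theta\le\hat f(x)-\hat f(x^0)+2MD\le4MD.$$

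Hence all calls are admissible in any phase that starts with (4).

If the phase updates $\hat x$, then $\hat f(\hat x)<\theta+v$, and (4) persists. Otherwise it performs all $T$ replacements. We claim that then $f^*>\theta+v/16$.

Assume the contrary, and follow one model, starting from $x^0$. Whenever this model $u$ lies in $Z$, pass to the child $u'$ given by the index in (S2). Projection is nonexpansive, so

$$\|u'-x^*\|^2\le\|u-x^*\|^2-\frac{\gamma v}4+\gamma^2M^2=\|u-x^*\|^2-\frac{v^2}{64M^2}.$$

This can happen at most $64M^2D^2/v^2=4\Lambda_v^2$ times. The followed model therefore keeps weight at least $(2n)^{-4\Lambda_v^2}$.

On the other hand, each replacement lowers the total weight by $w(Z)/2$. By (S1), the final total weight is at most

$$e^{-p(v)T/2}\le(2n)^{-4.5\Lambda_v^2}.$$

This contradiction proves the claim. Step 3 thus preserves $\theta\le f^*$. The second part of (4) persists because $2v-\frac v{16}=2\cdot\frac{31v}{32}$.

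At the end $v<\varepsilon$, so $\hat f(\hat x)\le f^*+2\varepsilon$. By (3), the error $e=f(\hat x)-f^*$ satisfies $e\le2\varepsilon+(\varepsilon+e)/40$. Hence $e\le3\varepsilon$. ∎

The next lemma builds a trial function from the workers' reports. Let $\Delta(x)$ denote the right-hand side of (2).

**Lemma B.2.** *Let Assumption 3.2(a) hold with $2B<n$. The median of the losses reported at $x$ is within $\Delta(x)$ of $f(x)$. If $\rho\le1/10$, the trimmed mean is within $5\rho\,\Delta(x)$ of $f(x)$.*

*Proof.* Each report that survives trimming lies between two honest reports. It is therefore within $\Delta(x)$ of $f(x)$. This covers the median.

The $n$ true deviations $f_i(x)-f(x)$ sum to zero. The surviving honest reports include all but at most $3B$ of them, so their deviations sum to at most $3B\Delta(x)$ in absolute value. The surviving Byzantine reports add at most $B\Delta(x)$. Finally, $4B/(n-2B)\le5\rho$. ∎

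In the next two sections we subtract $\theta$ from all losses and from $\hat f$. This does not affect (2) or (3). In an admissible call we may thus assume that $\theta=0$ and $f\ge f^*\ge0$.

## C Proofs of PeelBant

**Lemma C.1.** *Under the conditions of Theorem 4.1, an admissible call of Algorithm 2 satisfies (S1) and (S2). It takes at most $1+4k\ln\Lambda_v$ rounds.*

*Proof.* **Termination and (S1).** A move decreases neither $F(S)$ nor $w(S)F(S)^2$. Therefore

$$v\le V\le4MD,\qquad w(S)\ge\Lambda_v^{-2}\,w(P)$$

throughout the call. Each $S_i$ is nonempty, because $\langle g_i,u-x_S\rangle$ has mean zero on $S$. A move multiplies $w(S)$ by at most $1-\frac1{2k}$, so there are at most $4k\ln\Lambda_v$ moves.

In the last round,

$$G\cdot w(S\setminus Z)\le\sum_{i\in I}w(S\setminus S_i)\le\frac n{2k}\,w(S)=\frac G2\,w(S).$$

Thus $w(Z)\ge w(S)/2$, which gives (S1).

**In the last round, $\mathcal G\subseteq I$.** Put $\eta=1/(80k)$, so that $\delta_1\le\eta v$ and $\delta_2\le\eta$. Every function $h$ similar to $f$ satisfies

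$$(1-\eta)(f+v)\le h+v\le(1+\eta)(f+v).$$

Since $\frac{1-\eta}{1+\eta}\ge1-2\eta$, any two such functions satisfy

$$h\ge(1-2\eta)h'-2\eta v.\tag{5}$$

Let $i$ be honest, let $f_i$ be its loss in this round, and put $\ell(u)=V+\langle g_i,u-x_S\rangle$. By (5) and $v\le V$, we have $f_i(x_S)\ge(1-4\eta)V$. Convexity then gives

$$\ell(u)\le f_i(u)+4\eta V\qquad\text{for all }u\in\mathcal X.\tag{6}$$

Write $q=q_i$ and $y=x_{S_i}$. The function $\ell$ has mean $V$ on $S$, and it is at most $V/4$ on $S\setminus S_i$. Hence $V\le q\,\ell(y)+(1-q)V/4$. By the weighted AM–GM inequality,

$$\ell(y)\ge V\Big(\frac14+\frac3{4q}\Big)\ge Vq^{-3/4}.$$

Using (5), (6) and $v\le V\le\ell(y)$, we obtain

$$F(S_i)=\hat f(y)\ge(1-2\eta)\big(\ell(y)-4\eta V\big)-2\eta v\ge(1-8\eta)\,\ell(y).$$

Suppose $i\notin I$. Then $q^{1/4}\le1-\frac1{8k}\le1-8\eta$, and so $F(S_i)\ge Vq^{-1/2}$. Step 4 would make another move, which is impossible in the last round.

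**(S2).** Let $u\in Z$. Fewer than $G$ workers in $I$ have $u\notin S_i$, and $I$ contains at least $G$ honest workers. Hence $u\in S_i$ for some honest $i$, that is, $\ell(u)>V/4$. If $f^*\le v/16$, then (6) and (2) give

$$\ell(x^*)\le f^*+\delta_1+4\eta V\le\frac V{16}+5\eta V\le\frac V8.$$

Therefore $\langle g_i,u-x^*\rangle=\ell(u)-\ell(x^*)\ge V/8\ge v/8$. ∎

*Proof of Theorem 4.1.* Assumption 3.3 implies (3), since $\delta_1\le\varepsilon/80$ and $\delta_2\le1/80$. Lemmas B.1 and C.1 give the error bound.

A phase makes $\mathcal O(\Lambda_v^4\ln(2n))$ calls of $\mathcal O(k\ln\Lambda_v)$ rounds each. Every round needs at most $n+1$ evaluations of $\hat f$, and every phase at most one more. The scales $v\ge\varepsilon$ form a geometric sequence, and summing over them gives the stated counts. ∎

## D Proofs of ClipBant

Put $\eta=1/(200\rho)\ge1$, so that $\delta_1\le\eta\varepsilon$ and $\delta_2\le\eta$. Since $5\rho\eta=1/40$, Lemma B.2 implies (3).

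**Lemma D.1.** *Under the conditions of Theorem 4.2, an admissible call of Algorithm 3 satisfies (S1) and (S2). It takes at most $1+\log_{10}\Lambda_v$ rounds of subgradients.*

*Proof.* **Termination and (S1).** For $i\notin I$ the set $S_i$ is nonempty, so step 4 is well defined. A move multiplies $F(S)$ by at least 10 and does not decrease $w(S)F(S)^a$. Hence there are at most $\log_{10}\Lambda_v$ moves. Throughout the call, $V\ge v$ and $w(S)\ge\Lambda_v^{-a}w(P)$.

Consider the last round. Each $z_i$ has mean zero, so for $i\in I$,

$$\mathbb E_S\min\{z_i,H\}=-\mathbb E_S[z_i-H]_+\ge-V/8.$$

Thus $\mathbb E_S\,\phi\ge-V/8$, while $\phi\le H$. The fraction $t=w(Z)/w(S)$ therefore satisfies

$$-V/8\le tH-(1-t)V/4.$$

This gives $t\ge\rho/(1+2\rho)\ge\rho/2$, and (S1) follows.

**In the last round, $\mathcal G\subseteq I$.** Write $x=x_S$. By (3), $|V-f(x)|\le(V+f(x))/40$. Consequently,

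$$0.95V\le f(x)\le1.1V,\qquad\Delta(x)\le2.1\eta V,\qquad\delta_1\le\eta V,\qquad H=25\eta V.\tag{7}$$

Suppose an honest worker $i$ is not in $I$. Put $q=q_i$, $y=x_{S_i}$ and $z=z_i(y)$. Then $z>H$, and $qz\ge q(z-H)>V/8$. Let $\lambda=1+\delta_2\le2\eta$. By convexity, (2) and (7),

$$z\le f_i(y)-f_i(x)\le\lambda f(y)+\delta_1+\Delta(x)\le\lambda f(y)+3.1\eta V\le\lambda f(y)+\frac z8.$$

Hence $f(y)\ge7z/(8\lambda)$. Also $z/\lambda\ge12.5V$, so (3) gives

$$F(S_i)=\hat f(y)\ge\frac{39}{40}f(y)-\frac V{40}\ge\frac{4z}{5\lambda}.$$

The ratio $s=F(S_i)/V$ thus satisfies $s\ge10$ and $qs\ge1/(10\lambda)$. Since $10^{a-1}=10\lambda$, we get

$$qs^a\ge qs\cdot10^{a-1}\ge1.$$

Step 4 would make another move, a contradiction.

**(S2).** Let $f^*\le v/16$. The deviations $f_i-f$ sum to zero over all workers, so

$$\Big|\sum_{i\in\mathcal G}\big(f_i(u)-f(u)\big)\Big|\le B\Delta(u)\qquad\text{for all }u\in\mathcal X.$$

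In $\phi(x^*)$, each Byzantine term is at most $H$. Each honest term is at most $f_i(x^*)-f_i(x)$. By (7),

$$\begin{aligned}\phi(x^*)&\le\rho H-(1-\rho)\big(f(x)-f^*\big)+\rho\big(\Delta(x)+\delta_1\big)\\&\le\Big(\frac18-0.995\Big(0.95-\frac1{16}\Big)+\frac{3.1}{200}\Big)V\le-\frac V2.\end{aligned}$$

For $u\in Z$ it follows that $\phi(u)-\phi(x^*)>V/4$. Some $i\in I$ therefore has

$$\min\{z_i(u),H\}-\min\{z_i(x^*),H\}>V/4.$$

Clipping is nondecreasing and 1-Lipschitz. Hence $\langle g_i,u-x^*\rangle=z_i(u)-z_i(x^*)>V/4\ge v/8$. ∎

*Proof of Theorem 4.2.* Lemmas B.1 and D.1 give the error bound. A phase makes $\mathcal O(\rho^{-1}\Lambda_v^{a+2}\ln(2n))$ calls, and each evaluation of $\hat f$ costs at most one round of loss values. We sum over the phases as in Appendix C. ∎

*Proof of Corollary 4.3.* Take $C=16000$. If $\rho\le1/200$, Theorem 4.2 applies because $\rho\le B/G$. Otherwise $80k=80B/(\rho G)\le CB/G$, and Theorem 4.1 applies. In that case, if $2B<n$, Lemma B.2 lets the stored medians serve as $\hat f$. The query bound follows from $k\le n$ and $\rho^{-1}\le n$. ∎

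## E Proofs of the Lower Bounds

*Proof of Theorem 4.4.* Let $\mathcal X=[-1,1]$, $x^0=0$ and $\hat f=0$. Take disjoint groups $I_+$ and $I_-$ of $B$ workers each. They answer according to affine functions $h_+$ and $h_-$. All other workers hold the zero function.

In instance $\pm$, the group $I_\pm$ is honest and the objective is $f=\frac BGh_\pm$. The group $I_\mp$ is Byzantine, and its true losses equal $f$. Then (1) holds, and the server sees the same answers in both instances.

(a) Take $h_\pm(x)=\mp\delta_1x$. Since $B\le G$, both $h_\pm$ and $0$ are within $\delta_1$ of $f$. The errors of a point $x$ in the two instances are $\frac BG\delta_1(1\mp x)$. Their average is $\frac BG\delta_1$.

(b) Take $h_\pm(x)=1\mp x$. Now $f^*=0$, $|h_\pm-f|=(G/B-1)f$ and $|0-f|=f$. So (2) holds with $\delta_1=0$ and $\delta_2=G/B$. The average error is $B/G=f(x^0)-f^*$. ∎

The next construction uses a maximum of coordinates, as in Nemirovski and Yudin (1983). The trial function hides small improvements, as in Singer and Vondrák (2015). The additional task is to make the workers' answers uninformative.

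*Proof of Theorem 4.5.* Let $\mathcal X$ be the product of $b$ probability simplices in $\mathbb R^K$, so that $D=\sqrt{2b}$. Draw $s$ uniformly from $\{1,\dots,K\}^b$ and put

$$f(x)=1-\min_{j\le b}x_{j,s_j}.$$

This function is convex and 1-Lipschitz. It takes values in $[0,1]$ on $\mathcal X$, and $f^*=0$. A bound $|h-f|\le\delta f$ therefore implies (2) for both parameter pairs.

Call $x$ *revealing* if $f(x)<1-\delta/2$. Each block of $x$ has at most $2/\delta$ coordinates above $\delta/2$. A fixed point is thus revealing with probability at most $(2/(\delta K))^b$.

Let $\hat f=f$ at revealing points and $\hat f=1$ elsewhere. At the latter points, $|\hat f-f|\le\delta/2\le\delta f$. We now define workers' answers that do not depend on $s$ at non-revealing points.

(a) Take $K=\lceil4/\delta\rceil\le5/\delta$, so that $bK\le k$. Assign $G$ workers to each coordinate $c$. At $x$ they report the value $1-x_c$ and the vector $-e_c$. Any remaining workers send zeros. The group of a minimizing coordinate $(j,s_j)$ reports exactly $f(x)$ and a subgradient of $f$. The adversary declares this group honest.

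(b) Split the coordinates with $x_c\le\delta/2$ greedily, in a fixed order, into sets $A$ with $\sum_{c\in A}x_c\le\delta$. All sets but the last have mass above $\delta/2$. There are thus at most $2b/\delta+1\le3b/\delta\le k$ of them. Assign $G$ workers to each set $A$. They report the value and the gradient at $x$ of

$$\ell_A(y)=1-\sum_{c\in A}y_c.$$

Any remaining workers send zeros.

If $x$ is not revealing, some set $A$ contains a coordinate $(j,s_j)$. Then $\ell_A\le f$ on $\mathcal X$. The adversary declares this group honest, with loss

$$h=\max\{\ell_A,\ (1-\delta)f\}.$$

This loss is convex and $\sqrt{bK}$-Lipschitz, and $|h-f|\le\delta f$ on $\mathcal X$. The piece $\ell_A$ is active at $x$, because $\ell_A(x)\ge1-\delta\ge(1-\delta)f(x)$. The reports are therefore correct for $h$. At revealing points, all workers answer according to $f$.

In either case, fix the protocol's random bits and run it against the answers prescribed for non-revealing points. This determines at most $Q+1$ points, including the output, independently of $s$. With probability at least $1-(Q+1)\pi$, none of them is revealing. The real run then coincides with this one, and its error is at least $1-\delta/2\ge1/2$. ∎

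*Proof of Corollary 4.6.* Suppose first that $k\ge6r$. Apply Theorem 4.5(b) with $\delta=6r/k$, so that $b=2r$. Fix the target error and let $K\to\infty$. Since $dMD=\mathcal O(K^{3/2})$, we have

$$(Q+1)\pi=\mathcal O(K^{3r/2-2r})\to0.$$

For large $K$, the expected error exceeds $1/4=k\delta/(24r)$ on some instance. The pair $(0,\delta)$ gives the second claim. The pair $(\delta,0)$ gives the first, after all functions are multiplied by $\delta_1/\delta$.

If $k<6r$, apply Theorem 4.4 with only $\lfloor n/2\rfloor$ Byzantine workers. It gives error at least $\delta_1/2\ge k\delta_1/(12r)$. It also rules out convergence for $\delta_2\ge2$, and $12r/k>2$. ∎

## F Proofs of the Extensions

*Proof of Corollary 5.1.* At step $j$, the server adds $L\|y-x^j\|^2$ to all reported values and to $\hat f$. It adds the gradient of this term to all messages. The modified losses are convex and satisfy (2) with the same $\delta_1$. Their subgradients have norm at most $M+2LD$.

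Let $y^j$ be the minimizer of the modified objective, and let $x^{j+1}$ be the protocol's output. The modified objective is $L$-strongly convex, so

$$f(x^{j+1})\le\tilde f(x^j)+3\varepsilon\le f(x^j)-\frac L2\|x^j-y^j\|^2+3\varepsilon.$$

It remains to substitute $\nabla\tilde f(x^j)=2L(x^j-y^j)$ and sum over $j$. ∎

*Proof of Proposition 5.2.* Define

$$\operatorname{gap}(g,x)=\max_{y\in\mathcal X}\{f(x)-f(y)-\langle g,x-y\rangle\}.$$

This is convex in $g$, and it equals the suboptimality of $x$ for $f-\langle g,\cdot\rangle$. An honest message at $x$ has gap at most $2\delta_1$.

We construct procedures $\mathrm{Solve}_j(c)$, for $\|c\|\le M$, that return a point $y$ with $\operatorname{gap}(c,y)\le E_j$. The procedure $\mathrm{Solve}_0$ returns $x^0$, so we may take $E_0=2MD$.

The procedure $\mathrm{Solve}_{j+1}(c)$ makes $T=\lceil(2kMD/\varepsilon)^2\rceil$ projected steps and returns the average iterate. At an iterate $x$, it collects the messages and computes $y_i=\mathrm{Solve}_j(g_i)$ for every $i$. It keeps worker $i$ if

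$$\hat f(x)-\hat f(y_i)-\langle g_i,x-y_i\rangle\le4\delta_1.$$

All honest workers are kept, and every kept message has gap at most $E_j+6\delta_1$. Honest workers form at least a fraction $1/k$ of those kept. The mean $\bar g$ of the kept messages therefore satisfies

$$\operatorname{gap}(\bar g,x)\le(1-1/k)E_j+6\delta_1.$$

The next iterate is $\Pi_{\mathcal X}\big(x-\frac D{2M\sqrt T}(\bar g-c)\big)$. Telescoping the squared distances to any $y\in\mathcal X$ shows that the average of $\langle\bar g-c,x-y\rangle$ over the steps is at most $2MD/\sqrt T\le\varepsilon/k$. By convexity of $f$, we may take

$$E_{j+1}=(1-1/k)E_j+6\delta_1+\varepsilon/k.$$

For $j=\lceil k\ln(2MD/\varepsilon)\rceil$ this gives $E_j\le6k\delta_1+2\varepsilon$. The call $\mathrm{Solve}_j(0)$ costs $(nT)^{\mathcal O(j)}=(n\Lambda)^{\mathcal O(k\ln\Lambda)}$ operations. ∎
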